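# Pricing Multiple Products with Random Utility Models: Concavity for All Price Sensitivities and a Correlation Threshold at One Half

Claude

*Autonomous unpublished manuscript*

Li and Huh (2011) proved that Nested Logit profit is concave in market shares however much price sensitivity varies between nests. We ask which other choice models have this property. We study additive random utility models whose valuations, measured against not buying, have a density with full support and finite variances. If profit is concave for all group-specific price sensitivities, then products in different groups have correlation at most 1/2. If each product has its own sensitivity and all correlations are at least 1/2, only the Multinomial Logit model has the property. This covers i.i.d. shocks on all alternatives and Generalized Extreme Value models. For groups, the same correlation condition on the best utility in each group, at all prices, forces logit choice between groups. The threshold is exact, since every correlation in (0, 1/2) occurs in a non-logit model with the property. For standard logistic valuations, we also bound the correlation compatible with concavity at a given ratio of sensitivities, and the bound is sharp for two products.

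Keywords: *Multi-Product Pricing, Random Utility Model, Nested Logit Model, Generalized Extreme Value Model, Concavity, Quantity Competition*

## 1 Introduction and Literature Review

Many results on multi-product pricing rest on a change of variables: profit is not concave in prices, but it is concave in market shares. For logit demand this remains true when products differ arbitrarily in price sensitivity. This paper shows that, among models in which products are at least as correlated as they are under logit, the property characterizes logit.

**Concavity in Market Shares.** Hanson and Martin (1996) showed that profit under the Multinomial Logit (MNL) model is not concave in prices. Song and Xue (2007) and Dong et al. (2009) obtained concavity in shares with a common price sensitivity. Li and Huh (2011) allowed product-specific sensitivities in the MNL model and nest-specific ones in the Nested Logit model. The closest later result is that of Zhang et al. (2018). They prove concavity for Generalized Extreme Value (GEV) models whose generating function is additively separable across groups of products, with one sensitivity per group. Mai and Jaillet (2019) adopt the same separability assumption for robust pricing.

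Outside this structure, the literature works family by family. Gallego and Wang (2014) show that unequal sensitivities within a nest can produce several local optima. They, Keller (2013), Huh and Li (2015), and Li and Webster (2017) give sufficient conditions for concavity or a unique optimum in nested and paired logit models. Pham and Mai (2026) treat constrained Nested Logit pricing with unequal sensitivities by global optimization. We know of no result on what concavity implies about the choice model when no parametric family is assumed.

**A Threshold at One Half.** A customer's valuation of a product is her shock for that product minus her shock for not buying. With i.i.d. shocks, two valuations share the second term and have correlation 1/2. In GEV models the correlation is at least 1/2.

Within the class of models specified in Section 2, we show that concavity for all sensitivities requires correlation at most 1/2 (Theorem 1). We then show that equality throughout forces logit choice between groups (Theorem 2). With one product per group, inspecting a covariance matrix can therefore rule out every model but the MNL. The threshold cannot be lowered (Theorem 3).

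**A Given Ratio of Sensitivities.** A model that fails for some sensitivities may still be concave for others. For standard logistic valuations, which include the GEV family, Theorem 4 gives a ceiling on the correlation of two products in terms of the ratio of their sensitivities. The ceiling is determined by the mutual information between a product and an exponential random variable whose mean is that product's sensitivity. It equals 1 at equal sensitivities, tends to 1/2 as the ratio grows, and is sharp for two products.

**Earlier Characterizations and Methods.** Luce (1959) and Yellott (1977) characterize logit by conditions on choice behavior, and Jaffe and Kominers (2012) show that certain convenient demand forms cannot arise from discrete choice. Our condition concerns the seller's optimization problem. We use the convex duality of random utility models (Hofbauer and Sandholm, 2002; Galichon and Salanié, 2022) and the convex order (Shaked and Shanthikumar, 2007). One step solves a version of the classical fundamental equation of information (Aczél and Daróczy, 1975). The limiting extremal model in Theorem 4 is a version, with a continuum of nests, of the partial-membership construction in Monardo et al. (2026).

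**Applications.** The separability assumed by Zhang et al. (2018) turns out to be necessary for a GEV model to be concave for all group sensitivities. For smooth models that meet our correlation condition, a smooth change of variables other than market shares cannot avoid the obstruction. We also prove a converse to a second observation of Li and Huh (2011), that a firm's Cournot prices do not depend on its rivals. Among smooth models, and with no correlation condition, each firm's Cournot markups depend only on its own prices exactly when choice between firms is logit (Theorem 5).

Section 2 contains the main results, Section 3 the applications, and Section 4 concludes. Proofs not given in the text are in the appendix.

## 2 Analysis: Random Utility Model

There are $M$ products, partitioned into $K\ge2$ nonempty groups $N_1,\dots,N_K$. Relative to not buying, product $j\in N_k$ has utility
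$$a_j-b_kp_j+X_j ,$$
where $b_k>0$ is the price sensitivity. In a model with shocks $\epsilon_0,\dots,\epsilon_M$, the *valuation* is $X_j=\epsilon_j-\epsilon_0$.

**Standing assumption.** The vector $X$ has a density, full support in $\mathbb R^M$ and finite variances. Its law does not depend on $a$, $b$ or $p$. We absorb its mean into $a$, so that $EX=0$.

Prices range over $\mathbb R^M$, and we write $v_j=b_kp_j-a_j$. Let $\Delta=\{q\ge0:\sum_jq_j\le1\}$, with interior $\Delta^\circ$, and let $q_0=1-\sum_jq_j$. The vector $q^k$ agrees with $q$ on $N_k$ and is zero elsewhere, and $Q_k$ is the sum of its entries. Let $\Lambda_k$ be the set of probability vectors supported on $N_k$. Define
$$Y_k(v)=\max_{j\in N_k}(X_j-v_j),\qquad I_k(v)=EY_k(v),$$
$$S(v)=E\max\{0,Y_1,\dots,Y_K\},\qquad U(q)=\inf_v\{S(v)+v\cdot q\}.$$
Thus $Y_k$ is the best utility in group $k$, and $S$ is customer surplus. The function $U(q)$ is the largest expected valuation attainable when products are allocated in proportions $q$. For an integrable random variable $Z$ and $y\in[0,1]$, put
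$$L_Z(y)=\inf_t\{E(Z-t)^++ty\}=\int_0^yF_Z^{-1}(1-s)\,ds .$$
The following facts are standard.

**Lemma 1.** *(a) The share map $q(v)=-\nabla S(v)$ is a homeomorphism onto $\Delta^\circ$. The function $U$ is concave and continuous on $\Delta$, and $S(v)=\max_{q\in\Delta}\{U(q)-v\cdot q\}$. On $\Delta^\circ$, $U$ is strictly concave and $C^1$, and $\nabla U$ is the inverse share map $v(q)$.*

*(b) Setting some shares to zero in $U$ gives the corresponding function for the model without those products. Also $U(0)=0$.*

*(c) Fix $v$ and $k\ne\ell$, and let*
$$\hat U(x,y)=\max_{\lambda\in\Lambda_k,\ \mu\in\Lambda_\ell}\{U(x\lambda+y\mu)-v\cdot(x\lambda+y\mu)\}.$$
*Then $\hat U(1,0)=I_k$, $\hat U(0,y)=L_{Y_\ell}(y)$, and $\hat U(1-y,y)=I_k+L_{Y_\ell-Y_k}(y)$.*

*(d) If $Z,Z'$ have equal means and finite variances, and $L_Z\le L_{Z'}$, then $\operatorname{Var}Z\le\operatorname{Var}Z'$. Equality holds only if $L_Z=L_{Z'}$.*

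Revenue as a function of shares is
$$R(q)=\sum_{k=1}^K\frac{a\cdot q^k+r_k(q)}{b_k},\qquad r_k(q)=v(q)\cdot q^k. \tag{1}$$
Qualities and unit costs contribute only linear terms to profit. We call the model **universally concave** if $R$ is concave on $\Delta^\circ$ for all positive $b_1,\dots,b_K$. Letting all but one of the sensitivities grow shows that this is equivalent to concavity of every $r_k$.

We call the model **group logit** if, for some $\sigma>0$,
$$S(v)=\sigma\log\Big(1+\sum_ke^{I_k(v)/\sigma}\Big). \tag{2}$$
Group $k$ is then chosen with odds $Q_k/q_0=e^{I_k/\sigma}$, while no particular form is imposed on choice within a group. Nested Logit with the groups as nests is an example. With one product per group, $I_k=-v_k$ and (2) is the MNL model. Under (2), each pair $(Y_k,Y_\ell)$ has the law of a pair of MNL valuations, up to location and a common scale, so its correlation is 1/2.

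Let $H$ denote Shannon entropy, with $H(x)=H(x,1-x)$. By Lemma 1 and the conjugacy of entropy and log-sum-exp, (2) is equivalent to $U=\bar U$, where
$$\bar U(q)=\sigma H(q_0,Q_1,\dots,Q_K)+\sum_kQ_k\,U(q^k/Q_k). \tag{3}$$

### 2.1 Concavity Limits Correlation

The first step transfers concavity from revenue to differences of $U$, which are well behaved on the boundary of $\Delta$. For weights $w\ge0$, define
$$r_w(q)=\sum_jw_jq_jv_j(q),\qquad q[t]=(q_je^{-w_jt})_{j=1}^M .$$

**Lemma 2.** *If $r_w$ is concave on $\Delta^\circ$, then $q\mapsto U(q)-U(q[t])$ is concave on $\Delta$ for every $t\in[0,\infty]$.*

*Proof.* For $q\in\Delta^\circ$ and finite $t$, the difference equals $\int_0^tr_w(q[s])\,ds$, and $q[s]$ is linear in $q$. Continuity of $U$ gives the remaining cases. □

**Theorem 1.** *If the model is universally concave, then for every $v$ and $k\ne\ell$,*
$$2\operatorname{Cov}(Y_k,Y_\ell)\le\min\{\operatorname{Var}Y_k,\operatorname{Var}Y_\ell\}. \tag{4}$$
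*In particular, $\operatorname{Corr}(Y_k,Y_\ell)\le1/2$, and $\operatorname{Corr}(X_i,X_j)\le1/2$ whenever $i$ and $j$ belong to different groups.*

*Proof.* Fix $\lambda\in\Lambda_k$, $\mu\in\Lambda_\ell$ and $y\in(0,1)$. For $0\le x\le1-y$, define
$$\Theta(x)=U(x\lambda+y\mu)-U(y\mu)-(1-y)\,U\Big(\frac{x\lambda}{1-y}\Big).$$
Apply Lemma 2 with $w$ the indicator of $N_k$, and put $\theta=e^{-t}\in[0,1]$. The resulting concave function vanishes at $\mu$, and
$$x\lambda+y\mu=(1-y)\frac{x\lambda}{1-y}+y\mu .$$
Therefore
$$U(x\lambda+y\mu)-U(\theta x\lambda+y\mu)\ge(1-y)\Big[U\Big(\frac{x\lambda}{1-y}\Big)-U\Big(\frac{\theta x\lambda}{1-y}\Big)\Big].$$
This says that $\Theta(x)\ge\Theta(\theta x)$, so
$$\Theta\text{ is nondecreasing and }\Theta(0)=0. \tag{5}$$

At $x=1-y$ we obtain $U((1-y)\lambda+y\mu)\ge U(y\mu)+(1-y)U(\lambda)$. Subtract $v\cdot((1-y)\lambda+y\mu)$ from both sides and maximize over $\lambda$ and $\mu$. The right side separates, giving
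$$\hat U(1-y,y)\ge\hat U(0,y)+(1-y)\hat U(1,0). \tag{6}$$
By Lemma 1(c), this is the inequality $L_{Y_\ell-Y_k+I_k}(y)\ge L_{Y_\ell}(y)$. The two random variables have equal means, so Lemma 1(d) gives
$$\operatorname{Var}(Y_\ell-Y_k)\ge\operatorname{Var}Y_\ell .$$
Expanding the left side, and then exchanging $k$ and $\ell$, proves (4). For the last claim, send all prices other than those of $i$ and $j$ to infinity and use dominated convergence. □

The proof has an economic reading. Concavity says that losing a fraction $y$ of the market to a rival is no worse for a group than losing a randomly chosen fraction $y$. When valuations are strongly correlated, the rival takes the group's best customers, and this cannot hold.

### 2.2 The Threshold Case

At correlation 1/2 the inequality just described becomes an identity, and the identity determines the model.

**Theorem 2.** *Suppose that*
$$\operatorname{Corr}(Y_k(v),Y_\ell(v))\ge1/2\quad\text{for all }v\text{ and all }k\ne\ell. \tag{7}$$
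*Then the model is universally concave if and only if it is group logit.*

*In particular, if $\operatorname{Corr}(X_i,X_j)\ge1/2$ for all $i\ne j$, then revenue is concave for all product-specific sensitivities if and only if demand is MNL.*

The sufficiency of group logit is the argument of Li and Huh (2011) and Zhang et al. (2018). Necessity is the new part. Equality in (4) first yields a functional equation for each pair of groups, whose solution is entropy. Pairwise logit behavior does not by itself determine the joint law, so a second use of concavity is needed to pass from pairs to all $K$ groups.

The next result shows that the hypothesis cannot be weakened to any smaller constant.

**Theorem 3.** *For every $\rho\in(0,1/2)$ and every partition, there is a universally concave model that is not group logit and has $\operatorname{Corr}(Y_k(v),Y_\ell(v))=\rho$ for all $v$ and $k\ne\ell$.*

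These models keep i.i.d. Gumbel shocks on the products and give the no-purchase option a less variable shock.

### 2.3 A Given Vector of Price Sensitivities

We now fix $b$, with one sensitivity per product, and suppose that every $X_j$ is standard logistic. Each product sold alone then has a logit demand curve, but the dependence between products is unrestricted.

GEV models (McFadden, 1978) are of this kind. In such a model, $(\epsilon_1,\dots,\epsilon_M)$ has distribution function $\exp(-G(e^{-x_1},\dots,e^{-x_M}))$. The generating function $G$ is homogeneous of degree one, and we normalize it to equal 1 at the unit vectors $e_j$. The shock $\epsilon_0$ is an independent standard Gumbel variable, and $S(v)=\log(1+G(e^{-v}))$.

Draw a product $j$ from a probability vector $\lambda$, and then draw an exponential variable with mean $b_j$. Let $J_b(\lambda)$ be the mutual information between the two draws:
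$$J_b(\lambda)=\operatorname{ent}\Big(\sum_j\lambda_jf_j\Big)-\sum_j\lambda_j\operatorname{ent}(f_j),$$
where $f_j(t)=e^{-t/b_j}/b_j$ and $\operatorname{ent}(f)=-\int_0^\infty f\log f$. For two products with sensitivity ratio $\kappa$ and $\lambda=(1-y,y)$, this depends only on $\kappa$ and $y$, and we write it as $J_\kappa(y)$. Define
$$\bar\rho(\kappa)=1-\frac3{2\pi^2}\int_0^1J_\kappa'(y)^2\,dy .$$
By symmetry, $\bar\rho(\kappa)=\bar\rho(1/\kappa)$.

**Theorem 4.** *Suppose that every $X_j$ is standard logistic.*

*(a) If $R$ is concave for a given $b$, then $U(\lambda)\ge J_b(\lambda)$ for every probability vector $\lambda$, and*
$$\operatorname{Corr}(X_i,X_j)\le\bar\rho(b_i/b_j)\quad\text{for all }i\ne j.$$

*(b) For $M=2$ and any $b$, the supremum of $\operatorname{Corr}(X_1,X_2)$ over GEV models with concave $R$ equals $\bar\rho(b_1/b_2)$.*

*(c) We have $\bar\rho(1)=1$. For $\kappa>1$, we have $1/2\le\bar\rho(\kappa)<1$ and $\bar\rho(\kappa)\le1/2+4/\sqrt\kappa$.*

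For a GEV model, $\max_\lambda U(\lambda)=\log G(1,\dots,1)$. Part (a) thus requires this number to be at least $\max_\lambda J_b(\lambda)$, the Shannon capacity of the exponential channel with inputs $b_1,\dots,b_M$. The conditions in (a) are necessary. We do not claim that every model meeting them has concave revenue.

## 3 Applications

### 3.1 Standard Choice Models

**Corollary 1.** *Under the standing assumption, the following hold.*

*(a) Suppose that $\epsilon_0,\dots,\epsilon_M$ have finite variances, and either are exchangeable or are uncorrelated with $\operatorname{Var}\epsilon_0\ge\operatorname{Var}\epsilon_j$ for all $j$. Then revenue is concave for all product-specific sensitivities if and only if demand is MNL.*

*(b) A GEV model is universally concave if and only if $G(z)=\sum_kG(z^k)$.*

*Proof.* (a) In either case, direct calculation gives $\operatorname{Corr}(X_i,X_j)\ge1/2$. Apply Theorem 2.

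(b) Put $z=e^{-v}$. Then $Y_k=Z_k-\epsilon_0$, where $Z_k=\max_{j\in N_k}(\epsilon_j-v_j)$ is Gumbel with variance $\pi^2/6$. The mixed second partial derivatives of $G$ are nonpositive, so
$$P(Z_k\le s,Z_\ell\le t)=e^{-G(e^{-s}z^k+e^{-t}z^\ell)}\ge P(Z_k\le s)\,P(Z_\ell\le t).$$
Hoeffding's covariance identity gives $\operatorname{Cov}(Z_k,Z_\ell)\ge0$, and (7) follows. Here $I_k=\log G(z^k)$, and the logistic marginals force $\sigma=1$ in (2). Hence (2) is equivalent to separability. □

For example, consider i.i.d. normal shocks (probit) or i.i.d. negative exponential shocks (the exponomial model of Alptekinoğlu and Semple, 2016). In both models, revenue fails to be concave for some sensitivities as soon as there are two products.

### 3.2 First-Order Conditions

A failure of concavity in shares might seem to call only for different variables. The next result rules this out.

**Corollary 2.** *Suppose that (7) holds and that $S$ is $C^2$ with nonsingular Hessian. Then the following are equivalent:*

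*(i) for all qualities, group sensitivities and unit costs, every stationary price vector maximizes profit;*

*(ii) the model is group logit.*

*Proof.* The map from prices to shares is a diffeomorphism, so (ii) implies (i) by concavity. If (ii) fails, Theorem 2 provides $b$ for which $r=\sum_kr_k/b_k$ is not concave. There are then $q,q'\in\Delta^\circ$ with
$$r(q')>r(q)+\nabla r(q)\cdot(q'-q).$$
Take zero costs and $a_j=-b_k\,\partial_jr(q)$ for $j\in N_k$. By (1), $q$ is stationary and $q'$ earns more. □

Diffeomorphisms preserve stationary points. In these instances, therefore, no diffeomorphic change of variables makes profit concave, even one tailored to the instance.

### 3.3 Quantity Competition

Let firm $k$ own group $k$ and choose its shares. With unit costs $c_j$, its first-order conditions are $b_k(p_j-c_j)=m_j(q)$ for $j\in N_k$, where
$$m_j(q)=-\sum_{i\in N_k}q_i\,\frac{\partial v_i}{\partial q_j}.$$
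Li and Huh (2011, Theorem 3) found that under Nested Logit a firm's equilibrium prices involve none of its rivals' parameters. The reason is that the markups $m_j$ are functions of the firm's own prices alone.

**Theorem 5.** *Suppose that $S$ is $C^3$ with nonsingular Hessian. The model is group logit if and only if, for every $k$ and every $j\in N_k$, the markup $m_j(q(v))$ depends only on $(v_i)_{i\in N_k}$.*

No correlation hypothesis is needed here. In particular, the models of Theorem 3 share the concavity of logit demand but not its Cournot behavior.

## 4 Concluding Remarks

Concavity for all price sensitivities limits the correlation between groups to 1/2. The only models that attain this limit for all pairs of groups, at all prices, are those with logit choice between groups. Since i.i.d.-shock models and GEV models lie at or above the threshold, the property holds in these families only in the cases already known.

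Our results concern concavity on the whole share simplex and do not exclude concavity on a smaller region. We have not classified the universally concave models below the threshold, and Theorem 3 suggests that region as a source of new tractable models. It also remains open whether the information bound in Theorem 4 can be approached at all $\lambda$ simultaneously when there are three or more distinct sensitivities.

## Appendix

### A.1 Proof of Lemma 1

(a) The function $S$ is convex. It is differentiable with $-\nabla S=q$ because ties have probability zero. It is strictly convex because, by full support, two distinct price vectors lead to different choices with positive probability.

The difference between $S(v)$ and $\max\{0,-v_1,\dots,-v_M\}$ is bounded, so $U$ is finite exactly on $\Delta$. A finite, differentiable, strictly convex function has a conjugate that is strictly convex and differentiable on the interior of its domain, and the two gradients are inverse homeomorphisms (Rockafellar, 1970, Theorem 26.5). A finite closed concave function on a polytope is continuous (ibid., Theorem 10.2). The formula for $S$ is biconjugation.

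(b) If $q_j=0$, the infimum defining $U$ is approached as $v_j\to\infty$.

(c) The function $\hat U$ is concave and continuous. By (a) and (b),
$$\max_{x,y}\{\hat U(x,y)-sx-ty\}=E\max\{0,Y_k-s,Y_\ell-t\}.$$
Hence
$$\hat U(x,y)=\inf_{s,t}\big\{E\max\{0,Y_k-s,Y_\ell-t\}+sx+ty\big\}.$$
For $x=0$, let $s\to\infty$. For $x=1-y$, put $t=s+d$, so that the expression in braces becomes $E\max\{s,Y_k,Y_\ell-d\}+dy$. As $s\to-\infty$, this decreases to $I_k+E(Y_\ell-Y_k-d)^++dy$. Taking the infimum over $d$ gives the formula for $\hat U(1-y,y)$, and $y=0$ gives $\hat U(1,0)=I_k$.

(d) Since $E(Z-t)^+=\max_y\{L_Z(y)-ty\}$, the integrand in
$$\operatorname{Var}Z'-\operatorname{Var}Z=2\int_{-\infty}^{\infty}\big[E(Z'-t)^+-E(Z-t)^+\big]\,dt$$
is nonnegative. It is also continuous. If the integral is zero, the integrand vanishes and $L_Z=L_{Z'}$. □

### A.2 Proof of Theorem 2

If $U=\bar U$, differentiating (3) in the direction $q^k$ gives
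$$r_k(q)=\sigma Q_k\log(q_0/Q_k)+Q_kU(q^k/Q_k).$$
Both terms are perspectives of concave functions composed with affine maps, so $r_k$ is concave.

Conversely, assume universal concavity and (7).

*Step 1: the function $\Theta$ vanishes.* Together, (4) and (7) give
$$\operatorname{Var}Y_k=\operatorname{Var}Y_\ell=2\operatorname{Cov}(Y_k,Y_\ell).$$
Thus $\operatorname{Var}(Y_\ell-Y_k)=\operatorname{Var}Y_\ell$. By Lemma 1(d), equality holds in (6) for all $v$ and $y$.

Fix $y\in(0,1)$, and take $\lambda,\mu$ in the relative interiors of $\Lambda_k,\Lambda_\ell$. On $N_k$, choose $v$ to be a supergradient at $\lambda$ of the restriction of $U$ to $\Lambda_k$. On $N_\ell$, choose $v$ to be the gradient at $y\mu$ of the restriction of $U$ to vectors supported on $N_\ell$. Then $\lambda$ attains $\hat U(1,0)$ and $\mu$ attains $\hat U(0,y)$. With $q=(1-y)\lambda+y\mu$, equality in (6) gives
$$U(q)-v\cdot q\le\hat U(1-y,y)=U(y\mu)+(1-y)U(\lambda)-v\cdot q .$$
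So $\Theta(1-y)\le0$, and (5) implies $\Theta\equiv0$.

*Step 2: every pair of groups is logit.* Put $f(x)=U(x\lambda)$ and $g(y)=U(y\mu)$. By Lemma 1, both are $C^1$ and strictly concave on $(0,1)$. Step 1, applied to the two groups in both orders, gives for $x,y>0$ with $x+y<1$
$$U(x\lambda+y\mu)=g(y)+(1-y)f\Big(\frac x{1-y}\Big)=f(x)+(1-x)g\Big(\frac y{1-x}\Big). \tag{8}$$
Differentiate the second equality in $x$, and then put $s=y/(1-x)$:
$$f'\Big(\frac x{1-y}\Big)-f'(x)=sg'(s)-g(s).$$
Here $(x,s)$ ranges over $(0,1)^2$. The log-odds of $x/(1-y)$ exceed those of $x$ by $d=-\log(1-s)$.

Let $\phi(t)=f'(e^t/(1+e^t))$. We have shown that, for each $d>0$, the increment $\phi(t+d)-\phi(t)$ does not depend on $t$. Since $\phi$ is continuous and strictly decreasing, it is affine with some slope $-\sigma<0$. Integrating and using $f(0)=0$ gives
$$f(x)=\sigma H(x)+xU(\lambda).$$
Moreover,
$$sg'(s)-g(s)=\sigma\log(1-s)=\sigma\big(sH'(s)-H(s)\big).$$
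Thus $(g-\sigma H)/s$ is constant, and $g(y)=\sigma H(y)+yU(\mu)$ with the same $\sigma$.

The coefficient of $H$ in $f$ depends only on $\lambda$, and the coefficient in $g$ depends only on $\mu$. They agree for all choices in different groups, so one constant $\sigma$ serves for all. Substituting into (8) and using continuity, we find that $U=\bar U$ on vectors supported on at most two groups. Equivalently, (2) holds when only one or two groups are offered.

*Step 3: the lower bound for $K$ groups.* Put
$$\Phi_k(q)=U(q)-U(q-q^k),$$
and define $\bar\Phi_k$ from $\bar U$ in the same way. By Lemma 2, $\Phi_k$ is concave on $\Delta$.

Every point of $\Delta^\circ$ has the form $q(\delta)=(1-\delta)A+\delta B$ with $0<\delta<1$. Here $A$ is positive exactly on $N_k$ and has total below 1, and $B$ is a probability vector that is positive exactly off $N_k$. We have $\Phi_k(A)=U(A)=\bar U(A)$ and $\Phi_k(B)=0$. The chain rule for entropy gives $\bar\Phi_k(q(\delta))=(1-\delta)\bar U(A)$. Consequently,
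$$\psi(\delta)=\Phi_k(q(\delta))-\bar\Phi_k(q(\delta))$$
is concave on $[0,1]$ and zero at both ends, hence nonnegative. By continuity, $\Phi_k\ge\bar\Phi_k$ on $\Delta$. The telescoping identity
$$U(q)=\sum_k\Phi_k(q^1+\dots+q^k), \tag{9}$$
and its counterpart for $\bar U$, give $U\ge\bar U$.

*Step 4: equality.* Let $\bar S$ denote the right side of (2), and let $v$ be a supergradient of $\bar U$ at $q(\delta)$. Then
$$\bar U(q(\delta))=\bar S(v)+v\cdot q(\delta),$$
and the numbers $z_\ell=e^{I_\ell(v)/\sigma}$ equal the odds $Q_\ell/q_0$ at $q(\delta)$. In particular, $z_\ell=O(\delta)$ as $\delta\to0$ for each $\ell\ne k$. Pointwise,
$$\max\{0,Y_1,\dots,Y_K\}\le Y_k^++\sum_{\ell\ne k}\big(\max\{Y_k^+,Y_\ell\}-Y_k^+\big).$$
Take expectations and use Step 2:
$$S(v)\le\sigma\log(1+z_k)+\sigma\sum_{\ell\ne k}\log\Big(1+\frac{z_\ell}{1+z_k}\Big)\le\bar S(v)+O(\delta^2).$$
Hence
$$U(q(\delta))\le S(v)+v\cdot q(\delta)\le\bar U(q(\delta))+O(\delta^2).$$
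Step 3 also gives $U(\delta B)\ge\bar U(\delta B)$. Therefore $0\le\psi(\delta)\le O(\delta^2)$.

By concavity, $\psi(\delta)/\delta$ is nonincreasing. It is nonnegative and tends to zero as $\delta\to0$, so $\psi\equiv0$. Thus $\Phi_k=\bar\Phi_k$ for every $k$, and (9) gives $U=\bar U$. □

### A.3 Proof of Theorem 3

Let $\epsilon_1,\dots,\epsilon_M$ be i.i.d. standard Gumbel. Let $\xi$ be an independent Gamma variable with shape $m>1$ and scale 1, and put $X_j=\epsilon_j+\log\xi$. Centering $X$ changes revenue only by a linear term, so we omit it.

The group maxima of $\epsilon_j-v_j$ are independent, each with variance $\pi^2/6$. Also $\operatorname{Var}\log\xi=\sum_{n\ge0}(m+n)^{-2}$. Thus
$$\operatorname{Corr}(Y_k,Y_\ell)=\frac{\operatorname{Var}\log\xi}{\operatorname{Var}\log\xi+\pi^2/6},$$
which takes every value in $(0,1/2)$ as $m$ varies. Since the correlation is not 1/2, the model is not group logit.

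With $Z=\sum_je^{-v_j}$, the shares are
$$q_0=Ee^{-\xi Z}=(1+Z)^{-m},\qquad q_j=(1-q_0)e^{-v_j}/Z .$$
Putting $\alpha=1/m$ and inverting gives
$$q_jv_j(q)=q_j\log\frac{g(q_0)}{q_j},\qquad g(x)=\frac{1-x}{x^{-\alpha}-1}=\frac{1-x}{1-x^\alpha}-(1-x).$$
The function $(u,z)\mapsto u\log(z/u)$ is jointly concave and increasing in $z$. It therefore suffices to show that $g$ is concave on $(0,1)$. Differentiation gives
$$g''(x)=-\frac{\alpha x^{\alpha-2}}{(1-x^\alpha)^3}\Big[(1-\alpha)(1-x^{1+\alpha})-(1+\alpha)(x^\alpha-x)\Big].$$
With $x=e^{-2t}$, the bracket equals
$$2x^{(1+\alpha)/2}\big[(1-\alpha)\sinh((1+\alpha)t)-(1+\alpha)\sinh((1-\alpha)t)\big].$$
This is nonnegative because $\sinh(u)/u$ is increasing for $u>0$. So every $q_jv_j(q)$ is concave, and hence so is every $r_k$. □

### A.4 Proof of Theorem 4

For two products, write $J=J_\kappa$ and $\bar f_y=(1-y)f_1+yf_2$. We have $J(0)=J(1)=0$ and $0\le J\le H$. Differentiating under the integral gives $-J''(y)=\int(f_2-f_1)^2/\bar f_y$. The identity
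$$y(1-y)\frac{(f_2-f_1)^2}{\bar f_y}=yf_1+(1-y)f_2-\frac{f_1f_2}{\bar f_y}$$
then yields
$$0\le-J''(y)\le\frac1{y(1-y)}=-H''(y). \tag{10}$$
If $V$ is uniform on $(0,1)$, the variable $Z=J'(V)$ has mean zero and $L_Z=J$. Its variance is $\int_0^1J'^2$, which is finite by (10).

*Part (a).* Put $w_j=1/b_j$, so that $r_w$ is concave. Logistic marginals give $U(xe_j)=H(x)$. For $q\in\Delta^\circ$, set
$$\omega_j=q_j+q_0\frac{w_jq_j}{w\cdot q},\qquad x_j=\frac{q_j}{\omega_j}\in(0,1).$$
Then $\sum_j\omega_j=1$ and $q=\sum_j\omega_jx_je_j$. By Lemma 2,
$$U(q)-U(q[t])\ge\sum_j\omega_j\big[H(x_j)-H(x_je^{-w_jt})\big].$$
Divide by $t$ and let $t\downarrow0$:
$$r_w(q)\ge r^*(q):=\sum_jw_jq_j\log\frac{w_jq_0}{w\cdot q}.$$
It follows that
$$U(q)=\int_0^\infty r_w(q[t])\,dt\ge U^*(q):=\int_0^\infty r^*(q[t])\,dt .$$

To evaluate $U^*$, put $Q=1-q_0$ and $\lambda=q/Q$. The function $w\cdot q[t]=Q\sum_j\lambda_jf_j(t)$ is the derivative of the no-purchase share of $q[t]$. Integrating the three logarithms in $r^*$ separately gives
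$$U^*(q)=\sum_jq_j\log w_j+(-Q-q_0\log q_0)+\Big(-Q\log Q+Q\operatorname{ent}\Big(\sum_j\lambda_jf_j\Big)\Big).$$
Since $\operatorname{ent}(f_j)=1-\log w_j$, this is
$$U^*(q)=H(Q)+Q\,J_b(q/Q). \tag{11}$$
By continuity, $U(\lambda)\ge J_b(\lambda)$ for all probability vectors $\lambda$.

Take $\lambda$ supported on $\{i,j\}$. Lemma 1(c) gives $L_{X_j-X_i}\ge J$, and Lemma 1(d) gives $\operatorname{Var}(X_j-X_i)\ge\int_0^1J'^2$. Each valuation has variance $\pi^2/3$, so the correlation bound follows.

*Part (b).* For $\delta\in(0,1)$, put $h=(1-\delta)J+\delta H$. By (10), $0<-h''\le1/(y(1-y))$, and $h'$ maps $(0,1)$ onto $\mathbb R$. Define
$$\Psi(v)=\exp\max_{y\in[0,1]}\{h(y)-(1-y)v_1-yv_2\}.$$
The maximizer satisfies $h'(y)=v_2-v_1$. Writing partial derivatives as subscripts,
$$\Psi_1=-(1-y)\Psi,\qquad\Psi_2=-y\Psi,\qquad\Psi_{12}=\Big(y(1-y)+\frac1{h''(y)}\Big)\Psi\le0 .$$
Also $\Psi(v+t\mathbf 1)=e^{-t}\Psi(v)$. Since $0\le h\le H$,
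$$\max\{e^{-v_1},e^{-v_2}\}\le\Psi(v)\le e^{-v_1}+e^{-v_2}.$$
Thus $G(e^{-v})=\Psi(v)$ defines a GEV generating function. Its valuations have distribution function $1/(1+\Psi)$, with standard logistic marginals and density
$$\frac{2\Psi_1\Psi_2}{(1+\Psi)^3}-\frac{\Psi_{12}}{(1+\Psi)^2}>0 .$$

The surplus is $S=\log(1+\Psi)$. By conjugacy and (11),
$$U(q)=H(Q)+Q\,h(q_2/Q)=(1-\delta)U^*(q)+\delta H(q_0,q_1,q_2).$$
Differentiating along $q[t]$ gives
$$r_w(q)=(1-\delta)r^*(q)+\delta\sum_jw_jq_j\log(q_0/q_j).$$
The last sum is concave. So is $r^*$, which equals $(w\cdot q)\log(q_0/(w\cdot q))$ plus a linear term. Hence $R$ is concave.

Finally, $L_{X_2-X_1}=h$, so $\operatorname{Var}(X_2-X_1)=\int_0^1h'^2$. This tends to $\int_0^1J'^2$ as $\delta\downarrow0$. Together with (a), this proves the claim.

*Part (c).* The function $J$ vanishes identically if and only if $\kappa=1$. Since $J\le H$, Lemma 1(d) gives $\int J'^2\le\int H'^2=\pi^2/3$. These facts prove all but the last inequality.

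The bound $\log(1+u)\le\sqrt u$ implies $H(p)\le2\sqrt{p(1-p)}$. Now $H-J$ is the conditional entropy of the product given the exponential variable, so
$$H(y)-J(y)=\int \bar f_y\,H\Big(\frac{yf_2}{\bar f_y}\Big)\le2\sqrt{y(1-y)}\int\sqrt{f_1f_2}\le4\sqrt{\frac{y(1-y)}{\kappa}} .$$
Using $J'^2\ge2J'H'-H'^2$ and integrating by parts,
$$\int_0^1J'^2\ge\frac{\pi^2}3-2\int_0^1\frac{H(y)-J(y)}{y(1-y)}\,dy\ge\frac{\pi^2}3-\frac{8\pi}{\sqrt\kappa}.$$
Therefore $\bar\rho(\kappa)\le1/2+12/(\pi\sqrt\kappa)\le1/2+4/\sqrt\kappa$. □

### A.5 Proof of Theorem 5

Fix $q\in\Delta^\circ$, and scale firm $k$'s shares by $e^t$ while holding all other product shares fixed. This path stays in $\Delta^\circ$ exactly for
$$t<T=\log(1+q_0/Q_k).$$
The Hessian of $U$ is symmetric, so along the path
$$\frac{dv_j}{dt}=-m_j\qquad\text{for }j\in N_k. \tag{12}$$

Suppose that the model is group logit. By (3), $v_j$ equals $\sigma\log(q_0/Q_k)$ plus a term that is constant along the path. Then (12) gives
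$$m_j=\sigma(1+Q_k/q_0)=\sigma(1+e^{I_k(v)/\sigma}),$$
which depends only on the firm's own prices.

Conversely, suppose that the markups depend only on own prices. Then (12) is an autonomous $C^1$ differential equation for $(v_j)_{j\in N_k}$. We claim that its solution is unbounded as $t\uparrow T$.

Indeed, $q_0\to0$, so full support implies $\min_iv_i\to-\infty$. If the firm's own coordinates stayed bounded, the diverging coordinates would belong to rivals, and $Q_k$ would tend to zero. But $Q_k$ increases along the path, which proves the claim.

Thus $T$ is the maximal existence time of the solution, and by uniqueness it is determined by the initial value. Consequently $Q_k/q_0=Z_k$, where $Z_k$ is a positive $C^2$ function of $(v_j)_{j\in N_k}$ alone.

Let $D_k=-\sum_{j\in N_k}\partial/\partial v_j$. Then
$$D_kS=Q_k=\frac{Z_k}{1+\sum_\ell Z_\ell}.$$
For $k\ne\ell$, the identity $D_\ell D_kS=D_kD_\ell S$ gives $D_kZ_k/Z_k=D_\ell Z_\ell/Z_\ell$. The two sides depend on disjoint sets of variables, so all these ratios equal one constant $\beta$. Hence
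$$Z_k(v+t\mathbf 1)=e^{-\beta t}Z_k(v).$$
We have $\beta>0$, because $q_0\to1$ as all prices rise. With $\sigma=1/\beta$,
$$S(v)=\int_0^\infty\big(1-q_0(v+t\mathbf 1)\big)\,dt=\sigma\log\Big(1+\sum_kZ_k(v)\Big).$$
Sending the rivals' prices to infinity gives $E(Y_k-t)^+=\sigma\log(1+Z_ke^{-t/\sigma})$ for all $t$. Adding $t$ to both sides and letting $t\to-\infty$ gives $I_k=\sigma\log Z_k$. This is (2). □
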